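\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\game}[1]{\mathcal{G}_{#1}}

\title{A Water-Filling Proof of the Equilibrium\\ in the Eater and the Mover Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the equilibrium theorem of Rostobaya, Guan, Berneburg, Dorothy and Shishika for a grid game in which a Mover travels to one of two goals, while an Eater who does not know which one consumes resources at both. We assign each goal a score that never decreases under the proposed Eater strategy. One counting inequality then covers all deviations of the Mover, and a second covers all deviations of the Eater. Together they also determine the outcome. The theorem requires the Mover to make the same ambiguous moves for both goals, which the original proof assumes tacitly. We also determine exactly when the equilibrium survives for a pair of paths without this property.
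\end{abstract}

\section{Introduction}
An agent under observation discloses its destination through the way it moves. Work on deceptive motion asks how the agent can delay this disclosure (\emph{ambiguity}) or suggest a wrong destination (\emph{exaggeration}), often against an observer with a fixed inference rule~\cite{dragan,savas}. Rostobaya et al.~\cite{source} replaced this observer by a player who acts at every step and optimizes its worst case. Their main theorem exhibits an equilibrium of the resulting Eater and Mover game.

The proof in~\cite{source} is the only one we know. It splits the grid into three regions, computes the outcome by cases, and excludes deviations in five lemmas. Retreating from both goals, exaggerating, and reordering a shortest path each need their own comparison of trajectories, and part of the first comparison is omitted for space. Later papers treat differential games~\cite{shishika} and Bayesian games~\cite{bayes,pan}. The closest of these, \cite{bayes}, also uses an observer strategy with a guarantee against every path, but its strategies and its expected-value objective differ from those considered here.

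We avoid comparing trajectories by recognizing the Eater's strategy as \emph{water-filling}, the classical rule of giving each new unit to the least loaded recipient (see~\cite{water} for a recent treatment). Our estimate looks at the last unit a recipient was given, as in the standard analysis of Graham's list scheduling~\cite{graham}. Neither idea is new. What we add is the choice of load that makes them apply to every path. No outside result is used in the proofs.

The paper provides: (i) a proof of the equilibrium theorem \cite[Thm.~1]{source} from two inequalities, under its tacit convention that the ambiguous moves do not depend on the true goal; (ii) the outcome formula \cite[Thm.~2]{source} as a by-product; and (iii) a necessary and sufficient condition for equilibrium when the two prescribed paths violate that convention.

\section{Problem Formulation}
We recall the game of~\cite{source}. Two goals $g_1,g_2\in\mathbb{Z}^2$ are known to both players. In the game $\game{i}$ the true goal is $g_i$, and $-i$ denotes the other index.

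\paragraph*{States}
The Mover is at $p(t)\in\mathbb{Z}^2$. The vector $\mathbf{b}(t)=[b_1(t),b_2(t)]$ records the bananas eaten at each goal, with $\mathbf{b}(0)\in\mathbb{Z}_{\ge0}^2$. The supply is unlimited.

\paragraph*{Actions}
In step $t$, the Mover first goes to one of the four neighbors $p(t+1)$ of $p(t)$. The Eater then picks $\mathbf{a}^E(t)\in\{[1,0],[0,1],[0.5,0.5]\}$, and $\mathbf{b}(t+1)=\mathbf{b}(t)+\mathbf{a}^E(t)$.

\paragraph*{Terminal condition}
The game $\game{i}$ ends at the first time $T$ with $p(T)=g_i$.

\paragraph*{Information structure and strategy sets}
Only the Mover knows $i$. Its strategy is a pair $\pi^M=(\pi^M_1,\pi^M_2)$, where $\pi^M_i$ selects a move from $p(t)$ and $\mathbf{b}(t)$. The Eater has a single strategy $\pi^E$ for both games, which selects an action from $p(t+1)$, the move just made, and $\mathbf{b}(t)$.\footnote{The proofs are unchanged if a deviating player may use its entire observed history.}

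\paragraph*{Objective functions}
In $\game{i}$ the Mover minimizes
\[
J_i(\pi^M_i,\pi^E)=b_i(T),
\]
taken to be $+\infty$ if it never arrives. The Eater maximizes
\[
J^E(\pi^M,\pi^E)=\min_{i\in\{1,2\}}J_i(\pi^M_i,\pi^E).
\]

\begin{definition}
The pair $(\pi^{M*},\pi^{E*})$ is an equilibrium if, for all $\pi^M$ and $\pi^E$,
\begin{align}
J_i(\pi^{M*}_i,\pi^{E*})&\le J_i(\pi^M_i,\pi^{E*}),\quad i=1,2,\label{eq:mover}\\
J^E(\pi^{M*},\pi^{E*})&\ge J^E(\pi^{M*},\pi^E).\label{eq:eater}
\end{align}
\end{definition}

\section{Main Results}
\subsection{Preliminary Analysis}
Let $d$ be the Manhattan distance and $d_i(t)=d(p(t),g_i)$. Every move changes each $d_i$ by $\pm1$. As in~\cite{source}, a move is \emph{ambiguous} if the two changes agree. Otherwise it is \emph{explicit}, and it approaches exactly one goal.

Let $q(t)$ be the point nearest to $p(t)$ in the (possibly degenerate) axis-parallel rectangle with opposite corners $g_1,g_2$. Put $n^a(t)=d(p(t),q(t))$ and $n^e_i(t)=d(q(t),g_i)$. In each coordinate, $q$ lies between $p$ and $g_i$, and also between $g_1$ and $g_2$. Hence
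\begin{equation}\label{eq:split}
d_i=n^a+n^e_i,\qquad 2n^a=d_1+d_2-d(g_1,g_2).
\end{equation}

\begin{rem}\label{rem:moves}
By \eqref{eq:split}, an ambiguous move changes $n^a$ by $\pm1$ and fixes $n^e_1,n^e_2$. An explicit move toward $g_j$ fixes $n^a$, lowers $n^e_j$ by one, and raises $n^e_{-j}$ by one. At $g_i$ we have $n^a=n^e_i=0$. Thus every path to $g_i$ has at least $n^a(0)$ ambiguous and $n^e_i(0)$ explicit moves, with equality for shortest paths.
\end{rem}

\begin{definition}[Score]
The score of goal $g_j$ is
\[
s_j(t)=b_j(t)+n^e_j(t).
\]
We abbreviate $\sigma_j=s_j(0)$ and $n=n^a(0)$.
\end{definition}

With $x^+=\max\{x,0\}$, the amount needed to lift both initial scores to at least $z$ is
\[
F(z)=(z-\sigma_1)^++(z-\sigma_2)^+.
\]
This function vanishes for $z\le\min_j\sigma_j$. From there on it is continuous, strictly increasing and unbounded.

\begin{definition}[Water Level]
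Let $\lambda$ be the unique number with $\lambda\ge\min_j\sigma_j$ and $F(\lambda)=n$. Put $V_i=\max\{\sigma_i,\lambda\}$.
\end{definition}

The equation $F(\lambda)=n$ can then be written as
\begin{equation}\label{eq:budget}
(V_1-\sigma_1)+(V_2-\sigma_2)=n.
\end{equation}

\subsection{Equilibrium Strategies and Outcome}
The following strategies are those of~\cite{source}.

\smallskip\noindent
\textbf{\emph{The Mover's strategy $\pi^{M*}$:}} In $\game{i}$, follow a shortest path to $g_i$ whose $n$ ambiguous moves come first. Choose these $n$ moves in the same way in both games.

\smallskip
This is always possible: walk to $q(0)$, and from there to $g_i$. The common choice is not written out in~\cite{source}, but the proof of Lemma~5 there relies on it, since it treats the Eater's first $n$ actions as the same in both games. Prop.~\ref{prop:separate} below shows that the theorem is false in general without it.

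\smallskip\noindent
\textbf{\emph{The Eater's strategy $\pi^{E*}$:}}
\begin{itemize}
\item After an explicit move, eat one banana at the goal that was approached.
\item After an ambiguous move, eat one banana at the goal with the smaller $\tilde c_j(t)=b_j(t)+d_j(t+1)$. In a tie, eat half a banana at each.
\end{itemize}

\begin{theorem}[Equilibrium]\label{thm:eq}
For all $g_1,g_2,p(0)\in\mathbb{Z}^2$ and $\mathbf{b}(0)\in\mathbb{Z}^2_{\ge0}$, the pair $(\pi^{M*},\pi^{E*})$, with ambiguous moves common to both games, is an equilibrium. Its outcome in $\game{i}$ is $V_i$.
\end{theorem}

\begin{proof}
Lem.~\ref{lem:lower} and Lem.~\ref{lem:upper} in Sec.~\ref{sec:proofs} show that, for all $\pi^M$ and $\pi^E$,
\begin{gather}
J_i(\pi^M_i,\pi^{E*})\ge V_i,\quad i=1,2,\label{eq:lower}\\
\sum_{j=1}^2\bigl(J_j(\pi^{M*}_j,\pi^E)-\sigma_j\bigr)^+\le n.\label{eq:upper}
\end{gather}
Both apply to $(\pi^{M*},\pi^{E*})$. For this pair, a strict inequality in \eqref{eq:lower} would contradict \eqref{eq:upper}, by \eqref{eq:budget}. So its outcomes are $V_1$ and $V_2$, and \eqref{eq:lower} is exactly \eqref{eq:mover}.

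For any $\pi^E$, let $z=J^E(\pi^{M*},\pi^E)$ be the smaller of the two outcomes. Then \eqref{eq:upper} gives $F(z)\le n$. Hence $z\le\lambda\le\min_iV_i$, which is \eqref{eq:eater}.
\end{proof}

To recover the formula of~\cite{source}, put $c_i=b_i(0)+d_i(0)=\sigma_i+n$ and $\Delta c_i=c_i-c_{-i}=\sigma_i-\sigma_{-i}$.

\begin{theorem}[Outcome]\label{thm:value}
The outcome in Thm.~\ref{thm:eq} equals
\[
V_i=\begin{cases}
c_i-0.5\,n\,(1+\operatorname{sgn}\Delta c_i), & n\le|\Delta c_i|,\\
c_i-0.5\,(n+\Delta c_i), & n>|\Delta c_i|.
\end{cases}
\]
\end{theorem}

\begin{proof}
If $n\le|\sigma_1-\sigma_2|$, then $\lambda=\min_j\sigma_j+n\le\max_j\sigma_j$. So $V_i=c_i$ at the goal with the lower score, and $V_i=c_i-n$ at the other. Otherwise $\lambda=(\sigma_1+\sigma_2+n)/2$ exceeds both scores, and $V_i=\lambda=c_i-0.5(n+\Delta c_i)$.
\end{proof}

\section{Proof of Equilibrium}\label{sec:proofs}
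\subsection{Mover's Strategy}
\begin{lem}\label{lem:lower}
If the Eater uses $\pi^{E*}$, then every path to $g_i$ has outcome $J_i\ge V_i$.
\end{lem}

\begin{proof}
We follow the scores using Rem.~\ref{rem:moves}. After an explicit move toward $g_j$, the banana eaten at $g_j$ cancels the drop in $n^e_j$. So $s_j$ is unchanged, and $s_{-j}$ rises by one. After an ambiguous move, $n^e_1$ and $n^e_2$ are unchanged, and $\tilde c_j(t)=s_j(t)+n^a(t+1)$ for both $j$. So the lower score rises by one, or both rise by a half if they are tied.

In particular, the scores never decrease, and $s_1-s_2$ remains an integer. Therefore \emph{a score raised in an ambiguous step does not exceed the other score at the end of that step}.

Let $x_j$ be the total added to $s_j$ in ambiguous steps. If $x_j>0$, let $t$ be the last such step that raises $s_j$. Then
\[
\sigma_j+x_j\le s_j(t+1)\le s_i(t+1)\le s_i(T)=J_i.
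\]
Thus $x_j\le(J_i-\sigma_j)^+$, and this also holds if $x_j=0$. There are at least $n$ ambiguous steps, each adding one unit in total, so
\[
n\le x_1+x_2\le F(J_i).
\]
Since also $J_i=s_i(T)\ge\sigma_i$, the value $J_i$ lies in the range where $F$ is strictly increasing. Hence $J_i\ge\lambda$, and so $J_i\ge V_i$.
\end{proof}

\subsection{Eater's Strategy}
\begin{lem}\label{lem:upper}
If the Mover uses $\pi^{M*}$, then \eqref{eq:upper} holds for every $\pi^E$.
\end{lem}

\begin{proof}
The first $n$ steps are identical in the two games, because neither player's rule depends on the true goal during them. Let $y_j\ge0$ be the amount eaten at $g_j$ in these steps, so that $y_1+y_2=n$. In $\game{j}$ only $n^e_j(0)$ steps remain. Hence
\[
J_j\le b_j(0)+y_j+n^e_j(0)=\sigma_j+y_j.
\]
Thus $(J_j-\sigma_j)^+\le y_j$, and summing over $j$ gives \eqref{eq:upper}.
\end{proof}

This completes the proof of Thm.~\ref{thm:eq}.

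\subsection{Paths That Separate Early}
The wording of~\cite{source} also admits two paths with different ambiguous parts. The next result, which is not needed above, settles all such pairs.

\begin{prop}\label{prop:separate}
Fix a shortest path to each goal with its ambiguous moves first, and suppose that the two paths differ within their first $n$ moves. They form an equilibrium with $\pi^{E*}$ if and only if $n\le|\Delta c_1|$.
\end{prop}

\begin{proof}
Under $\pi^{E*}$, the update of the scores does not depend on which ambiguous move is made. So the outcomes are still $V_1,V_2$, and Lem.~\ref{lem:lower} gives \eqref{eq:mover}.

If $n\le|\Delta c_1|$, then $\min_jV_j=\min_jc_j$. No Eater obtains more than $c_j$ against a shortest path to $g_j$, so \eqref{eq:eater} holds.

If $n>|\Delta c_1|$, the scores are tied before the $n$-th move, so $\pi^{E*}$ splits the $n$-th banana. Let the Eater instead follow $\pi^{E*}$ until the first move at which the paths differ, and from that step on eat only at the goal whose path it saw. This is an admissible strategy, since no input is assigned two actions: $b_1+b_2$ determines the time, the observed move distinguishes the games at the step of separation, and $\mathbf{b}$ distinguishes them afterwards. In each game, this strategy eats at least as much at the true goal as $\pi^{E*}$ in every step, and half a banana more in the $n$-th. So \eqref{eq:eater} fails.
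\end{proof}

\section{Numerical Illustration}
Take $g_1=(0,0)$, $g_2=(3,0)$, $p(0)=(1,3)$ and $\mathbf{b}(0)=[0,0]$. Then $n=3$ and $(\sigma_1,\sigma_2)=(1,2)$, so $\lambda=V_1=V_2=3$. We write moves as L, R and D for left, right and down. Along the equilibrium path DDDL to $g_1$, the scores are
\[
(1,2)\to(2,2)\to(2.5,2.5)\to(3,3)\to(3,4).
\]

\paragraph*{Suboptimal Eater}
Splitting the banana after each ambiguous move gives the outcomes $2.5$ and $3.5$. The bound \eqref{eq:upper} is attained, but the worse outcome is below $\lambda$.

\paragraph*{Suboptimal Mover}
The path LDDD makes its explicit move first and ends with scores $(3.5,3.5)$. The exaggerating path RDDDLL ends with $(3.5,5.5)$. Both have outcome $3.5>V_1$.

\paragraph*{Early separation}
Now take $g_1=(0,1)$, $g_2=(1,0)$, $p(0)=(2,2)$ and $\mathbf{b}(0)=[0,0]$, so that $n=2$ and $V_1=V_2=2$. The shortest paths LDL to $g_1$ and DLD to $g_2$ both make their ambiguous moves first. If the Mover uses this pair, however, its first move identifies the goal, and the Eater can obtain $3$ in both games.

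\section{Conclusion}
Measured in the scores $b_j+n^e_j$, the Eater's strategy loses nothing on an explicit move and performs water-filling on an ambiguous one. Every path gives the Eater at least $n$ units to distribute. The equilibrium paths give it exactly $n$, and, since they share their ambiguous moves, force it to distribute them identically in both games. These two facts yield both the equilibrium of~\cite{source} and its outcome. With three or more goals a move can separate some goals and not others, and we leave open whether a similar score exists there.

\end{document}
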